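# Quasiconvexity of BSDEs: a Riccati Criterion for Smooth Deterministic Drivers and a Critical Horizon for Diversification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the solution of a scalar backward stochastic differential equation (BSDE) is a quasiconvex function of its bounded terminal value. The equation is Brownian, well posed and of at most quadratic growth.

For a deterministic $C^2$ driver with natural growth bounds, we prove that quasiconvexity holds if and only if a Riccati inequality for one scalar function $p(t,y)$ has a viscosity solution. If such a driver does not depend on time, quasiconvexity holds exactly up to a critical horizon $T^*$. When the driver also vanishes at $z=0$, this horizon is infinite precisely for certainty equivalents of convex BSDEs. We compute $T^*$ for drivers that are periodic in $y$ with bounded first and second $y$-derivatives. For $\frac\gamma2|z|^2+\beta\sin y$ it is $\operatorname{arsinh}(\gamma)/\beta$.

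For random and nonsmooth drivers, we show that quasiconvexity is equivalent to convexity in an explicit scale determined by the growth in $z$. For Lipschitz drivers it is convexity itself.

## 1. Quasiconvex functions and conditional maps

A real function $\phi$ on a vector space is quasiconvex (QCO) when its sublevel sets are convex. Increasing transforms of convex functions are examples, and de Finetti [10] and Fenchel [17] showed that there are others. For smooth $\phi$, the transform needed at level $y$ is measured by
$$\sup\{-D^2\phi(x)[\xi,\xi]\ :\ \phi(x)=y,\ D\phi(x)\xi=1\}.\tag{1}$$
Debreu [8] studied the least such transform.

Let $\mathcal G\subseteq\mathcal F$. A map $\pi:L^\infty(\mathcal F)\to L^\infty(\mathcal G)$ is (QCO) if
$$\pi(\Lambda X+(1-\Lambda)X')\le\pi(X)\vee\pi(X')$$
for all $\mathcal G$-measurable $\Lambda$ with values in $[0,1]$. We read $X$ as a loss. Without cash additivity, this inequality is the natural statement that diversification does not increase risk [6, 13].

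Frittelli and Maggis [19] obtained the dual representation of such maps when they are monotone, regular and weakly lower semicontinuous. Their guiding example is the conditional certainty equivalent [20], whose simplest form is $u^{-1}(E[u(X)\mid\mathcal F_t])$ with $u$ convex and strictly increasing.

## 2. Dynamic risk measures: the problem

In continuous time, time consistent risk measures are usually specified by a driver $g$. One sets $\pi_t(X)=Y_t$, where
$$Y_t=X+\int_t^Tg(s,Y_s,Z_s)\,ds-\int_t^TZ_s\cdot dW_s .\tag{2}$$

The convex case is well understood. A convex driver gives convex maps [15, 25]. These are cash subadditive if the driver is nonincreasing in $y$ [16]. Jiang [22] characterized convexity for Lipschitz $g$-expectations. Later work treats star-shapedness [24], law invariance [4] and the acceptance sets of BSDE risk measures [18]. Quasiconvex dynamic risk measures have been built from generalized shortfalls [12], but we know of no answer to the following question.

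> **Which drivers make the maps $\pi_t$ quasiconvex?**

The certainty equivalent has driver $\frac{u''(y)}{2u'(y)}|z|^2$, so convexity of $g$ is not necessary. We shall see that quasiconvexity of $g$ is neither necessary nor sufficient. In fact the answer can depend on $T$ even when $g$ does not depend on time.

Theorem 3 answers the question for smooth deterministic drivers, under the assumptions of Section 3. Theorem 4 makes the answer explicit in several autonomous cases. For random or nonsmooth drivers, Theorem 1 reduces quasiconvexity to convexity in a known scale. This settles the case of Lipschitz $g$-expectations. We do not obtain a criterion on the driver for general random or nonsmooth quadratic equations.

## 3. Setting

### Notations

$W$ is a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. The horizon is $T\in(0,\infty)$, and $L^\infty=L^\infty(\mathcal F_T)$. Stopping times take values in $[0,T]$.

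A *supersolution* on a stochastic interval $[\sigma,\tau]$ is a bounded continuous adapted process satisfying
$$dY_t=-\big(g(t,Y_t,Z_t)+m_t\big)dt+Z_t\cdot dW_t$$
there, where $Z$ and $m\ge0$ are progressive and $\int_\sigma^\tau(m_t+|Z_t|^2)dt<\infty$ a.s. We call $m$ the *surplus*. A *solution* is a supersolution with zero surplus.

### Standing assumptions on the driver

**(GR)** $g$ is progressive and continuous in $(y,z)$. Moreover $|g(t,y,0)|\le C(1+|y|)$, and $|g(t,y,z)|\le C_R(1+|z|^2)$ for $|y|\le R$.

**(WP)** The equation is well posed:

- Every $X\in L^\infty$ is the terminal value of a solution $\pi_\cdot(X)$ on $[0,T]$.
- If $Y$ is a solution and $Y'$ a supersolution on $[\sigma,\tau]$ with $Y_\tau\le Y'_\tau$, then $Y_\sigma\le Y'_\sigma$.
- If $X_n\to X$ in probability with a uniform bound, then $\pi_t(X_n)\to\pi_t(X)$ in probability for each $t$.

The next assumption is used only where stated.

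**(SM)** $g$ is deterministic. It is continuous in $(t,y,z)$, together with its first and second derivatives in $(y,z)$. For $|y|\le R$ we have $|g_y|+|g_{yy}|+|g_z|^2\le C_R(1+|z|^2)$.

### Examples of drivers satisfying the assumptions

(GR) and (WP) hold if $g(t,0,0)$ is bounded and
$$|g(t,y,z)-g(t,y',z')|\le C|y-y'|+C(1+|z|+|z'|)|z-z'|.$$
See [23, 5] for existence and monotone stability. Comparison follows by BMO linearization, as in [21].

They also hold for $g=\frac12a(y)|z|^2$ with $a$ continuous. Indeed, if $u''=au'$ and $u'>0$, then $u$ turns solutions into bounded martingales and supersolutions into bounded supermartingales.

### Properties of $\pi$

Comparison gives uniqueness on every stochastic interval, and hence:

**(MON)** $X\le X'$ implies $\pi_\tau(X)\le\pi_\tau(X')$.

**(REG)** $\pi_\tau(X1_A+X'1_{A^c})=\pi_\tau(X)1_A+\pi_\tau(X')1_{A^c}$ for $A\in\mathcal F_\tau$.

By pasting, comparison may also be applied on any event of $\mathcal F_\sigma$.

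It suffices to check (QCO), or conditional convexity, for $\Lambda=\frac12$. Iteration gives dyadic weights, (REG) gives simple dyadic weights, and continuity gives all weights.

## 4. The results

### Growth in $z$ determines a convexifying scale

**Theorem 1.** Let $a:\mathbb R\to\mathbb R$ be continuous. Suppose that for all $R,\varepsilon>0$ there is a constant $C$ with
$$g(t,y,z)\le C+\tfrac12(a(y)+\varepsilon)|z|^2\qquad\text{for }|y|\le R.$$
Let $u''=au'$ and $u'>0$. Then, for each $t<T$, the map $\pi_t$ is (QCO) if and only if $u\circ\pi_t$ is conditionally convex.

By (GR), such a function $a$ always exists. For example, if $g\le C(1+|y|)+\frac\gamma2|z|^2$ with $\gamma>0$, then (QCO) means that $e^{\gamma\pi_t}$ is convex. Taking expectations, which destroys quasiconvexity in general [19], therefore does produce a convex functional here once $u$ has been applied.

**Corollary 2.** If $a=0$ is admissible in Theorem 1, and in particular if $g$ is Lipschitz, then $\pi_t$ is (QCO) only if it is convex. If $g$ is Lipschitz and $g(t,y,0)=0$, then $\pi_0$ is (QCO) if and only if $g$ is, $dt\otimes dP$-a.e., independent of $y$ and convex in $z$.

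Thus the quasiconvex driver $\min(|z|,1)$ does not generate a quasiconvex map.

### The Riccati criterion

For a function $p(t,y)$ define the symmetric matrix
$$M[p]=\begin{pmatrix}g_{yy}+g_y\,p-(z\cdot g_z-g)\,p_y-\frac12|z|^2p_{yy}-p_t&(g_{yz}-p_y\,z)^{\top}\\[2pt] g_{yz}-p_y\,z&g_{zz}-p\,I\end{pmatrix},$$
where $g$ and its derivatives are evaluated at $(t,y,z)$. The matrix is affine in $p$. Where $g_{zz}\succ pI$, the condition $M[p]\succeq0$ is the Riccati inequality
$$p_t+\tfrac12|z|^2p_{yy}+(z\cdot g_z-g)p_y-g_yp-g_{yy}+(g_{yz}-p_yz)^\top(g_{zz}-pI)^{-1}(g_{yz}-p_yz)\le0 .$$

A lower semicontinuous $p$ is a *viscosity solution* of $M[p]\succeq0$ if $M[\varphi]\succeq0$, for all $z$, at every point of $(0,T)\times\mathbb R$ where a smooth $\varphi$ touches $p$ from below.

**Theorem 3.** Assume (SM). The following are equivalent.

1. $\pi_0$ is (QCO).
2. $\pi_t$ is (QCO) for every $t\in[0,T]$.
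3. There is a locally bounded, lower semicontinuous $p:[0,T]\times\mathbb R\to\mathbb R$ with $p(T,\cdot)\ge0$ that is a viscosity solution of $M[p]\succeq0$.

The choice $p=0$ is convexity of $g$. For a smooth certainty equivalent, $p=u''/u'$ gives $M[p]=0$. In general, the upper left entry may force $p$ to grow backward in time, while the lower right block caps $p$ by the curvature of $g$ in $z$.

### The critical horizon

**Theorem 4.** Let $g=g(y,z)$ satisfy (GR), (WP) and (SM) on every horizon. There is $T^*\in[0,\infty]$ such that $\pi_0$ is (QCO) for the horizon $T$ if and only if $T\le T^*$. Moreover:

**(a)** If $g_y,g_{yy},g_{yz}$ are bounded and $g_{zz}\succeq cI$ for some $c>0$, then $T^*>0$.

**(b)** Suppose $g(y,0)=0$. Then $T^*=\infty$ if and only if
$$g(y,z)=\frac{u''(y)}{2u'(y)}|z|^2+\frac{f\big(u(y),u'(y)z\big)}{u'(y)}\tag{3}$$
for a convex $u\in C^2(\mathbb R)$ with $u'>0$ and a jointly convex $f:u(\mathbb R)\times\mathbb R^d\to\mathbb R$. In that case $f(v,0)=0$ and $f$ is nonincreasing in $v$.

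**(c)** Suppose $g$ is periodic in $y$ but not independent of $y$, and $g_y,g_{yy}$ are bounded. Put
$$F(r)=\sup_{y\in\mathbb R,\ z,k\in\mathbb R^d}\big\{r(|k|^2-g_y)-g_{yy}-2k\cdot g_{yz}-k^\top g_{zz}k\big\}.$$
Then $F$ takes values in $(0,\infty]$ and, with $1/\infty=0$,
$$T^*=\int_0^\infty\frac{dr}{F(r)}<\infty .$$

Formula (3) says that $u(\pi_t(X))$ solves the BSDE with driver $f$ and terminal value $u(X)$. So the maps in (b) are certainty equivalents in which the expectation is replaced by a convex, cash subadditive BSDE. The case $f=0$ is the classical certainty equivalent.

**Examples.** Let $\beta,\gamma>0$.

- For $g=\frac\gamma2|z|^2+\beta\sin y$, we have $F(r)=\beta\sqrt{1+r^2}$ if $r\le\gamma$, and $F(r)=\infty$ otherwise. Hence
$$\pi_0\text{ is (QCO)}\iff\sinh(\beta T)\le\gamma .$$

- Let $d=1$, $\beta<\gamma$ and $g=\frac\gamma2z^2+\beta\sin y\sin z$. This driver vanishes at $z=0$, so $\pi_t$ fixes $\mathcal F_t$-measurable positions. By (a) and (c), $0<T^*<\infty$. For $T\le T^*$ we obtain a time consistent quasiconvex risk measure whose driver is not of the form (3).

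## 5. On the proof of the theorems

### Why the argument of the convex case fails

For a convex driver, the average of two solutions is a supersolution. The analogous argument for (QCO) would need their maximum to be a supersolution, but the local time in Tanaka's formula has the wrong sign. We average instead in a time dependent scale, which has to be constructed.

### Steps of the proof

I. Exchanging two positions according to a coin tossed over a very short time gives Theorem 1.

II. A version $p^*$ of the index (1) is then locally bounded, and it solves the Riccati inequality.

III. Any solution of that inequality can be smoothed, and then gives scales in which the driver is almost convex.

The exchange in Step I is the device by which diversification implies risk aversion [11]. Its conclusion is related to the Debreu–Koopmans theorem [9], which was applied to conditional risk measures in [2]. Step II adapts the local improvement argument of stochastic targets and the stochastic Perron method [26, 3]. Writing a Riccati inequality as a linear matrix inequality is familiar from indefinite linear-quadratic control [1]. Changes of scale for drivers appear in [14].

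### Step I. Proofs of Theorem 1 and Corollary 2

Convexity of $u\circ\pi_t$ clearly implies (QCO). Conversely, let $\pi_t$ be (QCO). Fix $X^1,X^2\in L^\infty$ and put $Y^i=\pi_\cdot(X^i)$.

For $0<h<T-t$, let $A$ be the event that the first coordinate of $W_{t+h}-W_t$ is positive. Set
$$X=X^11_A+X^21_{A^c},\qquad X'=X^21_A+X^11_{A^c}.$$
Since $X+X'=X^1+X^2$,
$$\pi_t\big(\tfrac12(X^1+X^2)\big)\le\pi_t(X)\vee\pi_t(X').\tag{4}$$
By (MON), all these solutions are bounded by some $R$ independent of $h$.

Let $u_\varepsilon''=(a+\varepsilon)u_\varepsilon'$, with the same value and slope at $0$ as $u$. By Itô's formula, $u_\varepsilon(\pi_s(X))+C_\varepsilon s$ is a bounded submartingale, for a constant $C_\varepsilon$ independent of $h$. By (REG),
$$u_\varepsilon(\pi_t(X))\le E\big[u_\varepsilon(Y^1_{t+h})1_A+u_\varepsilon(Y^2_{t+h})1_{A^c}\mid\mathcal F_t\big]+C_\varepsilon h .$$
The $Y^i$ are bounded and continuous, and $P(A\mid\mathcal F_t)=\frac12$. So, as $h\downarrow0$, the right side tends in $L^1$ to $\frac12u_\varepsilon(Y^1_t)+\frac12u_\varepsilon(Y^2_t)$. The same holds for $X'$.

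Insert both bounds in (4), and let $h\downarrow0$ and then $\varepsilon\downarrow0$. This gives midpoint convexity of $u\circ\pi_t$ and proves Theorem 1.

The first assertion of Corollary 2 is the case $u(y)=y$. For the second, convexity of $\pi_0$ extends to $L^2(\mathcal F_T)$ by continuity. Jiang's theorem [22] states that, for a Lipschitz driver with $g(t,y,0)=0$, convexity of $\pi_0$ on $L^2(\mathcal F_T)$ is equivalent to $g$ being independent of $y$ and convex in $z$. ∎

### Step II. Proof of 1 ⇒ 3 in Theorem 3

Assume (SM) from now on. For $z,k\in\mathbb R^d$, let $L^{z,k}p$ be the quadratic form of $M[p]$ at the vector $(1,k)$:
$$L^{z,k}p=-p_t-\tfrac12|z|^2p_{yy}-(z\cdot g_z-g+2k\cdot z)p_y+(g_y-|k|^2)p+Q,$$
$$Q=g_{yy}+2k\cdot g_{yz}+k^\top g_{zz}k .$$
Then $M[p]\succeq0$ if and only if $L^{z,k}p\ge0$ for all $k$.

**Definition.** A number $\kappa$ is *attained* at $(t_0,y_0)\in[0,T]\times\mathbb R$ if there is $\delta>0$ with the following property. For every stopping time $\tau$ and every $V\in L^\infty(\mathcal F_\tau)$ there are $X,\xi\in L^\infty$ such that, on the event $\{|\tau-t_0|<\delta,\ |V-y_0|<\delta\}$,
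$$\pi_\tau(X)=V,\qquad\pi_\tau(X+\Lambda\xi)\le V+\Lambda-\tfrac12\kappa\Lambda^2\tag{5}$$
for all $\mathcal F_\tau$-measurable $\Lambda$ with $|\Lambda|\le\delta$. Let $p^*(t_0,y_0)$ be the supremum of the attained numbers.

If $\kappa$ is attained at a point, so is every smaller number, and $\kappa$ is attained at all nearby points. Hence $p^*$ is lower semicontinuous.

Consider the solution of $\dot y=-g(s,y,0)$ through $(t,y)$. Let $\Psi(t,y)$ be its value at time $T$, and $\Theta(t,y)$ its value at time $0$. Both maps are increasing $C^2$ diffeomorphisms in $y$, and they are jointly continuous together with their first two $y$-derivatives.

**Lemma 5.** We have $p^*\ge\Psi_{yy}/\Psi_y$, and in particular $p^*(T,\cdot)\ge0$. If $\pi_0$ is (QCO), then $p^*$ is locally bounded. If in addition $g(t,y,0)=0$, then $0\le p^*(t,y)\le a(y)$, with $a$ as in Theorem 1.

*Proof.* Taking $Z=0$ shows that $\pi_\tau(\Psi(\tau,V'))=V'$ for every $V'\in L^\infty(\mathcal F_\tau)$. Let $\kappa<(\Psi_{yy}/\Psi_y)(t_0,y_0)$, and put $X=\Psi(\tau,V)$ and $\xi=\Psi_y(\tau,V)$. For small $\delta$, Taylor's formula gives
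$$X+\Lambda\xi\le\Psi\big(\tau,V+\Lambda-\tfrac12\kappa\Lambda^2\big)$$
on the event in the definition. This proves (5), and hence the lower bound.

Now let $\pi_0$ be (QCO) and let $\kappa$ be attained at $(t_0,y_0)$. Take $\tau=t_0$, $V=y_0$, and put $w=u\circ\Theta(t_0,\cdot)$ with $u$ as in Theorem 1. Comparison on $[0,t_0]$ gives
$$u\big(\pi_0(X+\lambda\xi)\big)\le w\big(y_0+\lambda-\tfrac12\kappa\lambda^2\big)$$
for small real $\lambda$, with equality at $\lambda=0$.

The left side is convex in $\lambda$ by Theorem 1. So the right side has a nonnegative second derivative at $0$, that is, $\kappa\le w''(y_0)/w'(y_0)$. This bound is continuous in $(t_0,y_0)$. If $g(t,y,0)=0$, both flows are the identity, which gives the last assertion. ∎

**Lemma 6.** If $p^*$ is locally bounded, it is a viscosity solution of $M[p^*]\succeq0$.

*Proof.* Suppose a smooth $\varphi$ touches $p^*$ from below at $(t_0,y_0)\in(0,T)\times\mathbb R$, and $L^{z,k}\varphi(t_0,y_0)<0$ for some $z,k$. We show that a number larger than $p^*(t_0,y_0)$ is attained there.

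After subtracting $(t-t_0)^2+(y-y_0)^4$ from $\varphi$, we can choose a compact rectangle $B\subset(0,T)\times\mathbb R$ centred at $(t_0,y_0)$ such that
$$L^{z,k}\varphi<0\ \text{ and }\ \varphi\le p^*\ \text{ on }B,\qquad\min_{\partial B}(p^*-\varphi)>0 .$$
On the box $D=B\times[\frac12,\frac32]$ define
$$n(t,y,\eta)=\varphi(t,y)\eta^2+\theta\big(1-8(\eta-1)^2\big).$$
For all small $\theta>0$,
$$n(t,y,\eta)<p^*(t,y)\,\eta^2\quad\text{on }\partial D.\tag{6}$$
On $\partial B\times[\frac12,\frac32]$ this follows from the positive minimum. On the faces $|\eta-1|=\frac12$ it follows from $n=\varphi\eta^2-\theta$.

Let $(\tau,V)$ be given, and let $E$ be the event that $(\tau,V)$ lies in the interior of $B$. On $E$, solve forward from $Y_\tau=V$ and $\eta_\tau=1$:
$$dY=-g\,dt+z\cdot dW,\qquad d\eta=-\eta(g_y+g_z\cdot k)\,dt+\eta\,k\cdot dW .$$
Here $g$ and its derivatives are evaluated at $(t,Y_t,z)$. Let $\tau'$ be the first time that $(t,Y_t,\eta_t)$ reaches $\partial D$. Off $E$, put $\tau'=\tau$, $Y_\tau=V$ and $\eta_\tau=1$.

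*A family of supersolutions.* For $\mathcal F_\tau$-measurable $\Lambda$, set
$$S^\Lambda_t=Y_t+\Lambda\eta_t-\tfrac12\Lambda^2n(t,Y_t,\eta_t),\qquad\tau\le t\le\tau' .$$
By Itô's formula, $\varphi(t,Y)\eta^2$ has diffusion coefficient $\eta^2(\varphi_yz+2\varphi k)$ and drift $\eta^2b$, where
$$b=\varphi_t-g\varphi_y+\tfrac12|z|^2\varphi_{yy}+2\varphi_y\,z\cdot k+\varphi\big(|k|^2-2g_y-2g_z\cdot k\big).$$
Hence the negative of the drift of $S^\Lambda$ is
$$g+\Lambda\eta(g_y+g_z\cdot k)+\tfrac12\Lambda^2\big(\eta^2b+O(\theta)\big).$$
By Taylor's formula, the driver evaluated at $S^\Lambda$ and its diffusion coefficient is
$$g+\Lambda\eta(g_y+g_z\cdot k)+\tfrac12\Lambda^2\Big(\eta^2\big[Q-g_y\varphi-g_z\cdot(\varphi_yz+2\varphi k)\big]+O(\theta)\Big)+o(\Lambda^2).$$
All error terms are uniform on $D$. Subtracting, we find the surplus
$$m=-\tfrac12\Lambda^2\big(\eta^2L^{z,k}\varphi+O(\theta)\big)+o(\Lambda^2).$$
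Fix $\theta$ so small that (6) holds and the bracket is bounded above by a negative constant. Then there is a deterministic $\delta_0>0$ such that $S^\Lambda$ is a supersolution on $[\tau,\tau']$ whenever $|\Lambda|\le\delta_0$.

*Continuation after $\tau'$.* By (6) and compactness, $\partial D$ is covered by finitely many relatively open sets $U_i$ with two properties:

- $n\le\kappa_i\eta^2$ on $U_i$, where $\kappa_i$ is attained at some $(t_i,y_i)$ with radius $\delta_i$;
- $|t-t_i|<\delta_i$ and $|y-y_i|<\delta_i$ on $U_i$.

Partition $E$ into events $A_i\in\mathcal F_{\tau'}$ on which the exit point lies in $U_i$. Let $X_i,\xi_i$ be given by the definition for $\kappa_i$ and the pair $(\tau',Y_{\tau'})$. Put
$$X=\sum_iX_i1_{A_i},\qquad\xi=\eta_{\tau'}\sum_i\xi_i1_{A_i}.$$
Let $|\Lambda|\le\delta_0\wedge\frac12\min_i\delta_i$. By (REG), on $A_i$ we have $\pi_{\tau'}(X)=Y_{\tau'}$ and
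$$\pi_{\tau'}(X+\Lambda\xi)\le Y_{\tau'}+\Lambda\eta_{\tau'}-\tfrac12\kappa_i\Lambda^2\eta_{\tau'}^2\le S^\Lambda_{\tau'} .$$
Comparison on $[\tau,\tau']$ now gives, on $E$,
$$\pi_\tau(X)=V,\qquad\pi_\tau(X+\Lambda\xi)\le V+\Lambda-\tfrac12\big(\varphi(\tau,V)+\theta\big)\Lambda^2 .$$
None of the constants depends on $(\tau,V)$. So $p^*(t_0,y_0)+\theta/2$ is attained at $(t_0,y_0)$, a contradiction. ∎

Lemmas 5 and 6 prove 1 ⇒ 3.

### Step III. Proof of 3 ⇒ 2 in Theorem 3

Let $p$ be as in statement 3, and put $K_R=\sup\{|p(t,y)|:0\le t\le T,\ |y|\le R+1\}$.

**Lemma 7.**

(i) For $0<t<T$, the function $p(t,\cdot)$ is Lipschitz on $[-R,R]$, with a constant depending only on $K_R$ and $C_{R+1}$.

(ii) For all $z,k$, we have $L^{z,k}p\ge0$ in the sense of distributions on $(0,T)\times\mathbb R$.

(iii) Given $R,R',\varepsilon>0$ and $t_1\in(0,T)$, there is a smooth $q$ on $[t_1,T]\times[-R,R]$ such that
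$$|q|\le K_R,\qquad q(T,\cdot)\ge-\varepsilon,\qquad M[q]\succeq-\varepsilon I\ \text{ for }|z|\le R'.$$

*Proof.* (i) For a test function $\varphi$, divide $L^{z,0}\varphi\ge0$ by $|z|^2$ and let $|z|\to\infty$. For $|y|<R+1$ this gives, in the viscosity sense,
$$-p_{yy}+C(|p_y|+1)\ge0 .\tag{7}$$
Each section $p(t_0,\cdot)$ inherits (7). Indeed, if $p(t_0,\cdot)-\psi$ has a strict local minimum at $y_0$, then $p-\psi+j(t-t_0)^2$ has local minima converging to $(t_0,y_0)$ as $j\to\infty$.

Fix $|y_0|\le R$. On $[y_0,y_0+1]$ consider
$$\psi(y)=p(t_0,y_0)-A\big(1-e^{-(C+1)(y-y_0)}\big).$$
For $A$ large, depending only on $C$ and $K_R$, we have $\psi\le p(t_0,\cdot)$ at both endpoints and $-\psi''+C(|\psi'|+1)<0$. So $p(t_0,\cdot)-\psi$ has no interior minimum. It follows that
$$p(t_0,y)\ge p(t_0,y_0)-A(C+1)|y-y_0|$$
on this interval. The same argument applies to the left of $y_0$, and (i) follows.

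(ii) Write $x=(t,y)$. On a compact rectangle in $(0,T)\times\mathbb R$, form the inf-convolutions
$$p_j(x)=\min_{x'}\{p(x')+j|x-x'|^2\}.$$
They are semiconcave and increase to $p$. Work on a compact subset of the interior, with $j$ large. Then the minimizers $x'$ are interior points and tend to $x$ uniformly.

By Alexandrov's theorem, $p_j$ is twice differentiable almost everywhere [7]. At such a point $x$, its second order jet is a subjet of $p$ at $x'$, because $p(x'+h)\ge p_j(x+h)-j|x-x'|^2$ with equality at $h=0$. In particular, $\partial_yp_j$ is bounded by the constant in (i).

Apply the viscosity inequality at $x'$ and use the continuity of the coefficients. For fixed $z,k$ we obtain
$$L^{z,k}p_j(x)\ge-o(1)-Cj|x-x'|^2\ge-o(1)-2C\big(p_j(x)-p_{j/2}(x)\big)\quad\text{a.e.}$$
The singular part of $\partial_{yy}p_j$ is nonpositive, so the resulting bound also holds in the sense of distributions. Its right side tends to zero boundedly and pointwise, and $\partial_yp_j\to p_y$ weak* in $L^\infty$. This proves (ii).

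(iii) Let $q=p*\varrho$, where $\varrho$ is a smooth probability density with compact support in $(0,h)\times(-h,h)$ and $h<t_1\wedge1$. The coefficients $|z|^2$, $k\cdot z$ and $|k|^2$ do not depend on $(t,y)$. The function $g$ and its derivatives are uniformly continuous on compact sets, and $p$ and $p_y$ are locally bounded. Convolving (ii) therefore gives
$$L^{z,k}q\ge-o(1)(1+|k|^2)\qquad(h\to0),$$
uniformly in $(t,y)\in[t_1,T]\times[-R,R]$, $|z|\le R'$ and $k\in\mathbb R^d$. This is the matrix inequality. The terminal inequality follows from $p(T,\cdot)\ge0$, lower semicontinuity and compactness. ∎

Given a smooth $q$, define a scale $u$ and a new driver $f$ by
$$u(t,y)=\int_0^y\exp\Big(\int_0^rq(t,s)\,ds\Big)dr,\qquad f(t,v,\zeta)=u_y\,g(t,y,z)-\tfrac12u_{yy}|z|^2-u_t,\tag{8}$$
where $v=u(t,y)$ and $\zeta=u_y(t,y)z$. By Itô's formula, $Y$ has driver $g$ and surplus $m$ if and only if $u(t,Y_t)$ has driver $f$ and surplus $u_ym$. This holds whatever the sign of $m$.

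**Lemma 8.** Fix $t$, and let $(v,\zeta)$ move with constant velocity along a segment. With dots denoting derivatives along the segment,
$$\ddot y=-q\dot y^2,\qquad\ddot f=u_y\,(\dot y,\dot z)^\top M[q]\,(\dot y,\dot z).$$

*Proof.* We have $u_{yy}=qu_y$ and $u_{yyy}=(q_y+q^2)u_y$. From $\ddot v=0$ and $\ddot\zeta=0$ we get
$$\ddot y=-q\dot y^2,\qquad\ddot z=-2q\dot y\dot z-q_y\dot y^2z .$$
Hence the second derivatives of $u_y$ and $u_t$ along the segment are $u_yq_y\dot y^2$ and $u_yq_t\dot y^2$. For any $C^2$ function $H(y,z)$, the second derivative of $u_yH$ is therefore
$$u_y\Big\{(\dot y,\dot z)^\top D^2H\,(\dot y,\dot z)+\big(qH_y-q_y(z\cdot H_z-H)\big)\dot y^2\Big\}.$$
Take $H=g-\frac12q|z|^2$, so that $f=u_yH-u_t$. The two terms $\mp\frac12qq_y|z|^2$ cancel, and the formula follows. ∎

*Solutions with bounded $Z$.* Let $(Y^i,Z^i)$, $i=1,2$, be solutions with terminal values $X^i$ and $|Y^i|,|Z^i|\le R$. Fix $t_1\in(0,T)$. Take $q$ from Lemma 7 with $R'=Re^{2RK_R}$, and define $u$ and $f$ by (8).

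We have $e^{-RK_R}\le u_y\le e^{RK_R}$. On the segment joining the images of $(Y^1_t,Z^1_t)$ and $(Y^2_t,Z^2_t)$, it follows that $|y|\le R$ and $|z|\le R'$. Also $\dot y=\dot v/u_y$ and $\dot z=\dot\zeta/u_y-qz\dot y$ are bounded independently of $\varepsilon$. Lemma 8 gives $\ddot f\ge-C\varepsilon$, and at time $T$ it gives $\ddot y\le C\varepsilon$.

Define $\bar Y$ on $[t_1,T]$ by
$$u(t,\bar Y_t)=\tfrac12u(t,Y^1_t)+\tfrac12u(t,Y^2_t).$$
Its diffusion coefficient is bounded by $R'$. After enlarging $C$, the two inequalities above show that its surplus is at least $-C\varepsilon$ and that $\bar Y_T\ge\frac12(X^1+X^2)-C\varepsilon$.

Let $\ell$ bound $|g_y|$ for $|y|\le R+1$ and $|z|\le R'$. For small $\varepsilon$, the process $\bar Y_t+C\varepsilon e^{(\ell+1)(T-t)}$ is a supersolution whose terminal value dominates $\frac12(X^1+X^2)$. Since $\bar Y\le Y^1\vee Y^2$, comparison and $\varepsilon\downarrow0$ yield
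$$\pi_{t_1}\big(\tfrac12(X^1+X^2)\big)\le\pi_{t_1}(X^1)\vee\pi_{t_1}(X^2).\tag{9}$$
By continuity of paths, (9) also holds for $t_1=0$ and $t_1=T$.

*General terminal values.* Let $(Y,Z)$ be any solution, with $|Y|\le R$. Put $Z^j=Z1_{\{|Z|\le j\}}$ and solve
$$dY^j=-g(t,Y^j,Z^j)\,dt+Z^j\cdot dW,\qquad Y^j_0=Y_0,$$
until $|Y^j|$ reaches $R+1$. From then on, continue with zero diffusion coefficient. The $Y^j$ are uniformly bounded solutions, each with bounded diffusion coefficient.

Up to the exit time, Gronwall's lemma and (SM) bound $|Y^j-Y|$ by
$$e^{C\int_0^T(1+|Z|^2)dt}\Big(\sup_t\Big|\int_0^t(Z-Z^j)\cdot dW\Big|+\int_0^T|g(t,Y,Z)-g(t,Y,Z^j)|\,dt\Big).$$
This tends to zero in probability. So the probability of exit tends to zero, and $Y^j_T\to Y_T$ in probability. By (WP), inequality (9) extends to all $X^1,X^2\in L^\infty$.

This proves 3 ⇒ 2. Since 2 ⇒ 1 is trivial, Theorem 3 is proved. ∎

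## 6. The autonomous case: proof of Theorem 4

Write $\pi^T$ for the maps with horizon $T$, and call $T$ *good* if $\pi_0^T$ is (QCO).

If $T$ is good, shifting $p$ in time shows that every shorter horizon is good. Next let $T_j\uparrow T$ be good. For $X\in L^\infty(\mathcal F_T)$ put $X_j=E[X\mid\mathcal F_{T_j}]$. By (WP),
$$\pi_0^{T_j}(X_j)=\pi_0^T\big(\Psi(T_j,X_j)\big)\to\pi_0^T(X).$$
Since $X_j$ is linear in $X$, the horizon $T$ is good. This proves the existence of $T^*$.

A $C^1$ function $p(t,y)=P(T-t)$ satisfies statement 3 of Theorem 3 as soon as
$$P(0)\ge0,\qquad P'\ge F(P),\tag{10}$$
with $F$ defined as in (c).

**Proof of (a).** The hypotheses give $F\le K$ on $[0,c/2]$ for some $K>0$. Take $P(s)=Ks$ and $T=c/(2K)$ in (10).

**Proof of (b).** Suppose (3) holds, and let $Y^1,Y^2$ be solutions. The process $u^{-1}\big(\frac12u(Y^1)+\frac12u(Y^2)\big)$ is a supersolution because $f$ is convex. Its terminal value dominates $\frac12(Y_T^1+Y^2_T)$ because $u$ is convex. It lies below $Y^1\vee Y^2$, so every horizon is good.

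Conversely, let $T^*=\infty$, and let $p^T$ be the function $p^*$ for the horizon $T$. By Lemma 5, $0\le p^T\le a(y)$ with $a$ independent of $T$. By Lemma 7(i), the functions $p^T(t,\cdot)$ are locally Lipschitz, uniformly in $T$ and $t\in(0,T)$.

Take a smooth probability density $\chi$ with compact support in $(0,1)$, and set
$$\bar p^{\,T}(y)=\frac1T\int_0^T\chi(t/T)\,p^T(t,y)\,dt .$$
Lemma 7(ii) and integration by parts in $t$ give $L^{z,k}\bar p^{\,T}\ge-Ca(y)/T$ in the sense of distributions. Along a sequence $T\to\infty$, these functions converge locally uniformly, and their derivatives converge weak* locally. The limit $p\ge0$ is locally Lipschitz and satisfies $L^{z,k}p\ge0$ for all $z,k$.

Mollify as in Lemma 7(iii). We obtain smooth $q_j\to p$ locally uniformly, with $M[q_j]\succeq-o(1)I$ on compact sets. Define $(u_j,f_j)$ from $q_j$, and $(u,f)$ from $p$, by (8). Then $u_j\to u$ locally in $C^2$, and $f_j\to f$ locally uniformly on $u(\mathbb R)\times\mathbb R^d$.

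By Lemma 8, $\ddot f_j\ge-o(1)$ along each fixed segment, so $f$ is convex. Also $u''=pu'\ge0$, and (8) is exactly (3).

Finally, $f(v,0)=0$ by (3). For $v'>v$ and $0<\varepsilon<1$, the point $(v',(1-\varepsilon)\zeta)$ is a convex combination of $(v,\zeta)$ and $(v+(v'-v)/\varepsilon,\,0)$. The latter point lies in the domain because $u$ is unbounded above. Hence $f(v',(1-\varepsilon)\zeta)\le(1-\varepsilon)f(v,\zeta)$. Letting $\varepsilon\downarrow0$ shows that $f$ is nonincreasing in $v$.

**Proof of (c).** Choose $z$ such that $g(\cdot,z)$ is not constant. For each $r$, the periodic function $g_{yy}+rg_y$ has mean zero and is not identically zero. Taking $k=0$ gives $F(r)>0$.

The function $F$ is convex and lower semicontinuous, so $1/F$ is locally bounded. If $F(r)<\infty$, then $g_{zz}\succeq rI$. So $F=\infty$ for large $r$, and $J=\int_0^\infty dr/F(r)$ is finite. For $r'\le r$ we have
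$$F(r')\le F(r)+(r-r')\sup|g_y|.$$
Thus $\{F<\infty\}$ is empty or a left half-line, and $F$ is continuous on its interior.

If $T<J$, the equation $\int_0^{P(s)}dr/F(r)=s$ defines a $C^1$ solution of (10) on $[0,T]$. Hence $T^*\ge J$.

Conversely, let $T$ be good, and let $\omega$ be a period of $g$ in $y$. Since $\pi_\tau(X+\omega)=\pi_\tau(X)+\omega$, the function $p^*$ is periodic in $y$. Because $g_y$ and $g_{yy}$ are bounded, the derivation of (7) now gives
$$-p^*_{yy}+C|p^*_y|\ge0$$
on each section with $0<t<T$. Therefore $p^*(t,y)-\varepsilon e^{(C+1)y}$ has no local minimum in $y$. Letting $\varepsilon\downarrow0$, we see that the minimum of $p^*(t,\cdot)$ over $[y_0,y_0+\omega]$ is its common endpoint value $p^*(t,y_0)$. As $y_0$ is arbitrary, $p^*$ depends on $t$ only.

Mollify $p^*$ in $t$ with a density compactly supported in $(0,h)$, obtaining $q$ on $[h,T]$. The coefficients of $L^{z,k}$ do not depend on $t$, so Lemma 7(ii) gives $-q'\ge F(q)$. Moreover $q(T)\ge-o(1)$ as $h\to0$. For $t\in[h,T]$,
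$$T-t\le\int_t^T\frac{-q'(s)}{F(q(s))}\,ds=\int_{q(T)}^{q(t)}\frac{dr}{F(r)}\le J+o(1).\tag{11}$$
Taking $t=h\to0$ gives $T\le J$. ∎

**Note (the exponent in Theorem 1 is sharp).** Take $g=\frac\gamma2|z|^2+\beta\sin y$ and $T=T^*$. By (11), $p^*(t)\ge\sinh(\beta(T-t))$ for almost every $t$, and this bound tends to $\gamma$ as $t\downarrow0$. By (5), convexity of $e^{\gamma'\pi_t}$ forces $p^*(t)\le\gamma'$. So for $0<\gamma'<\gamma$ the maps $e^{\gamma'\pi_t}$ are not all convex, although every $\pi_t$ is (QCO).
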